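\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spa}{span}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\ud}{\,\mathrm{d}}

\title[Pollution or lack of approximation]{No analytic projection
method is both free of pollution and always convergent}
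\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the methods which approximate the spectrum of a bounded
self-adjoint operator $M$ by the eigenvalues $z$ of compressions of
$G(z,M)$, where $G$ is a fixed holomorphic matrix function. They
include the Galerkin method, the relative spectra of all orders, and
every eigenvalue problem given by a fixed non-commutative polynomial
in the truncated powers of $M$. We characterize the methods which
never pollute and show that, under a consistency condition, they
approximate all discrete eigenvalues. Our main result is that none of
them always approximates the whole spectrum. For every $M$ and $d$
there is one increasing sequence of trial spaces with dense union,
along which each pollution-free method built on the first $d$ powers
of $M$ detects at most countably many interior points of $\spec M$.
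For an explicit singular integral operator and suitable finite
element spaces, the same happens for all pollution-free methods of
the class.
\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a bounded self-adjoint operator on a separable Hilbert
space $\CH$. Let $\CL_1\subseteq\CL_2\subseteq\cdots$ be finite
dimensional subspaces with dense union. We call such a sequence
\emph{admissible}, denote its orthogonal projections by $\Pi_n$, and
write $M_n=\Pi_nM|\CL_n$ and $[M^j]_n=\Pi_nM^j|\CL_n$. A projection
method assembles an eigenvalue problem from these matrices and takes
the solutions near the real line as an estimate of $\spec M$. One
would like it to have two properties, whatever the operator and the
admissible sequence:
\begin{itemize}
\item[-] \emph{No pollution:} each real limit point of the computed
eigenvalues belongs to $\spec M$.
\item[-] \emph{Approximation:} each point of $\spec M$ is a limit
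point of the computed eigenvalues.
\end{itemize}

The Galerkin method, $\det(z-M_n)=0$, has the second property but not
the first. The second-order method,
\begin{equation}\label{quad}
 \det\big(z^2-2zM_n+[M^2]_n\big)=0,
\end{equation}
was introduced by Davies \cite{dav}. It has the first property, by
the work of Shargorodsky \cite{sh1} and of Levitin and Shargorodsky
\cite{lesh}: every solution satisfies
\begin{equation}\label{encl}
 \dist(\Re z,\spec M)\leq|\Im z|.
\end{equation}
Boulton \cite{bou1,bou2} proved that it approximates all discrete
eigenvalues; see \cite{bost,str} for multiplicities and optimal rates.
Numerical experiments suggested that it approximates the essential
spectrum too, and this problem is discussed in
\cite[Section~6]{bou2}. However, Shargorodsky \cite{sh2} constructed
operators with band spectrum, and trial spaces of very rapidly growing
dimension, for which \eqref{quad} finds only one point of each band.
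He asked whether this kind of failure persists when the growth of
$\dim\CL_n$ is restricted.

The construction in \cite{sh2} factorizes the pencil in \eqref{quad}
into triangular Toeplitz matrices, so it concerns that pencil only.
It leaves room for a better eigenvalue problem, perhaps of larger size
or involving higher powers of $M$, which has both properties. There
are reasons to expect one. The matrices $M_n$ and $[M^2]_n$ contain
enough information, since the spectrum can be recovered from them by
examining singular values at more and more points of the real line
\cite{dapl,crh}. Also, Colbrook and Marletta \cite{coma} have recently
shown that for Schr\"odinger operators under domain truncation, another
remedy for pollution, an $L^p$ dissipative barrier, does not hide any
essential spectrum.

We show that no such eigenvalue problem exists. We consider all
methods of the form $\det[\Pi_nG(z,M)|\CL_n^k]=0$, where $G$ is a
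holomorphic $k\times k$ matrix function independent of $n$. The main
result may be put as follows: \emph{for every $M$ and every $d$ there
is an admissible sequence along which each pollution-free method of
this form that uses only $M_n,\ldots,[M^d]_n$ misses all but countably
many interior points of $\spec M$}. The operator is prescribed, its
spectral type is arbitrary, and the trial spaces do not depend on the
method. On the positive side, the known theorems on enclosures and on
discrete eigenvalues turn out to be general consequences of the
absence of pollution.

\medskip

Section~2 contains the general statements. Theorem~\ref{t1}
characterizes the pollution-free methods, Theorem~\ref{t2} treats the
discrete spectrum, and Theorem~\ref{t3} is the result just described.
Section~3 gives examples. In Theorem~\ref{t4} the failure occurs for
piecewise constant finite elements, with $\dim\CL_n=n$ if desired.
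In particular, restricting the growth of the dimension does not rescue
the second-order method.

The proofs come afterwards. Section~4 converts absence of pollution
into a quantitative estimate and proves Theorems~\ref{t1} and
\ref{t2}. Section~5 is the core of the paper. It studies a
Wiener--Hopf operator on an interval of length $L$. Near the spectrum
and up to exponentially small errors, its eigenvalues are among the
zeros of a function $p(z,L)$ which is a \emph{polynomial} in $L$.
Absence of pollution prevents $p$ from vanishing identically, so the
eigenvalues can only approach the zeros of its leading coefficient.
Section~6 transfers this model to an arbitrary operator. Section~7
discusses what remains open.

\section{Pollution and approximation: general results}

Let $U\subseteq\C$ be open, with $J:=U\cap\R\neq\varnothing$. A
\emph{symbol} is a holomorphic function $G:U\times U\to\C^{k\times k}$.
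When a symbol is applied to $M$, it is understood that $M$ is bounded
and self-adjoint, with $\spec M\subset J$. Then $G(z,M)$ is an operator
on $\CH^k$. Operators on $\CH$ act on $\CH^k$ componentwise. For a
closed subspace $\CL\subseteq\CH$ with orthogonal projection $\Pi$, put
\[
 P_\CL(z):=\Pi\,G(z,M)|\CL^k,\qquad P_n:=P_{\CL_n}.
\]
If $\dim\CL<\infty$, let $\spec P_\CL:=\{z\in U:\det P_\CL(z)=0\}$. We
use the larger of the two usual limit sets,
\[
 \Lambda:=\big\{\zeta\in U:\ \liminf_{n\to\infty}
 \dist(\zeta,\spec P_n)=0\big\}.
\]
Thus a point outside $\Lambda$ is not approached even along a
subsequence. We say that $G$ is \emph{pollution-free} if
$\Lambda\cap\R\subseteq\spec M$ for every $M$ and every admissible
sequence. As usual, $\Re A:=(A+A^*)/2$.

\begin{theorem}\label{t1}
The following conditions on a symbol $G$ are equivalent.
\begin{itemize}
\item[a)] $G$ is pollution-free.
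\item[b)] For each $\lambda\in J$ and each compact
$\Sigma\subset J\setminus\{\lambda\}$ there is an invertible
$C\in\C^{k\times k}$ such that $\Re[CG(\lambda,x)]$ is positive definite
for all $x\in\Sigma$.
\item[c)] For each compact $X\subset J$ there are $r,c,\alpha>0$ such that
\[
 \dist(\Re z,\spec M)\leq c\,|\Im z|^\alpha
\]
whenever $\spec M\subseteq X$, $\dim\CL<\infty$, $z\in\spec P_\CL$,
$\Re z\in X$ and $|\Im z|\leq r$.
\end{itemize}
\end{theorem}

So every pollution-free method comes with an enclosure like
\eqref{encl}. Note also that b) gives
\begin{equation}\label{offdiag}
 \det G(\lambda,x)\neq0\qquad\text{for }\lambda,x\in J,\ \lambda\neq x.
\end{equation}

A method returns the eigenvalue $\lambda$ on the span of an exact
eigenvector if and only if $\det G(\lambda,\lambda)=0$. This
consistency condition is all that is needed for the discrete spectrum.

\begin{theorem}\label{t2}
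Let $G$ be pollution-free. Let $\lambda$ be an isolated eigenvalue of
$M$ whose eigenspace $\CE$ is finite dimensional, with orthogonal
projection $\Pi_\CE$. Suppose that $\det G(\lambda,\lambda)=0$, and let
$m$ be the order of the zero of $\det G(\cdot,\lambda)$ at $\lambda$.
Let $\CL_n$ be finite dimensional subspaces with
$\delta(n):=\|(I-\Pi_n)\Pi_\CE\|\to0$. Then there are $r,c>0$ such that,
for large $n$, $\det P_n$ has exactly $m\dim\CE$ zeros in
$|z-\lambda|<r$, counting multiplicity. They all satisfy
\[
 |z-\lambda|\leq c\,\delta(n)^{2/m}.
\]
\end{theorem}

The order $m$ is finite by \eqref{offdiag}. For $G=(z-x)^2$ we recover
the rate found by Strauss \cite{str}.

In practice one computes the truncations of finitely many functions of
$M$. Let $\CS$ be a finite dimensional space of functions holomorphic
near $\spec M$. We say that $G$ is \emph{built on $\CS$} if, for every
$z$, each entry of $G(z,\cdot)$ agrees on $\spec M$ with a member of
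$\CS$. The principal case is that of the polynomials of degree at most
$d$. Neither the size $k$ nor the holomorphic dependence on $z$ is
restricted.

\begin{theorem}\label{t3}
Let $M$ be any bounded self-adjoint operator on $\CH$, and let $\CS$ be
as above. There is an admissible sequence $(\CL_n)$ with the following
property. For every pollution-free symbol built on $\CS$, and every
component $\Omega$ of the interior of $\spec M$ in $\R$, the set
$\Lambda\cap\Omega$ has only finitely many accumulation points. In
particular, $\Lambda$ contains at most countably many interior points
of $\spec M$.
\end{theorem}

\section{Pollution and approximation: examples}

\subsection{Methods which have a symbol}
The symbol $z-x$ gives the Galerkin method, and $(z-x)^j$ gives the
relative spectrum of order $j$ of \cite{sh1}. By Theorem~\ref{t1} the
latter is pollution-free exactly when $j$ is even.

Products of truncations are covered as well. Let $F(z)$ be a square
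block matrix whose entries are fixed non-commutative polynomials in the
matrices $\Pi_ng(M)|\CL_n$, $g\in\CS$, with coefficients holomorphic
in $z$. The familiar linearization
\[
 \det(F_0+F_1F_2)=\det\begin{pmatrix}F_0&F_1\\-F_2&I\end{pmatrix}
\]
removes one product at a time. After finitely many steps we get
$\det F=\det P_n$, for a symbol which is built on $\CS+\C1$ and does not
depend on $M$ or $\CL_n$.

For example, the eigenvalues of $M_n+iW_n$, where
$W_n:=[M^2]_n-M_n^2\geq0$, correspond to
\[
 G(z,x)=\begin{pmatrix}x+ix^2-z&x\\ ix&1\end{pmatrix},
 \qquad \det G(z,x)=x-z.
\]
A unit eigenvector $u$ with eigenvalue $z$ has
$\langle W_nu,u\rangle=\Im z$, and so
\[
 \|(M-\Re z)u\|^2=\|(W_n-\Im z)u\|^2+\Im z\leq(1+\|M\|^2)\,\Im z.
\]
Hence this method is pollution-free, and Theorems~\ref{t2} and \ref{t3}
apply to it.

\subsection{Finitely many points can be secured}\label{ss2}
The countable set in Theorem~\ref{t3} cannot in general be made empty.
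Given $\lambda_1,\ldots,\lambda_q\in\R$, let $G$ be diagonal, with entries
$(z-x)^2$ and $(x-\lambda_j)^2+(z-\lambda_j)^2$, $1\leq j\leq q$.
Condition b) holds with $C=I$. If $s_n$ is the least singular value of
$(M-\lambda_j)|\CL_n$, then $\lambda_j\pm is_n\in\spec P_n$. Therefore
each $\lambda_j$ which lies in $\spec M$ is approximated along every
admissible sequence.

\subsection{Finite elements for a singular integral operator}
Let $D=-i\,\mathrm{d}/\mathrm{d}t$ on $L^2(\R)$ and let $M=\tanh D$, that is,
\begin{equation}\label{sio}
 Mu(t)=\frac i2\,\mathrm{p.v.}\!\int_\R
 \frac{u(t')}{\sinh\frac\pi2(t-t')}\ud t'.
\end{equation}
This operator is unitarily equivalent to multiplication by $x$ on
$L^2(-1,1)$. By a \emph{step space} on an interval of length $L$ we mean
the space of all functions which vanish outside the interval and are
constant on each cell of a given finite partition of it into intervals
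of length at most $e^{-L}$.

\begin{theorem}\label{t4}
Let $M$ be given by \eqref{sio}, and let $\CL_n$ be any step spaces on
intervals whose lengths tend to infinity. For every pollution-free
symbol with $[-1,1]\subset U$, the set $\Lambda\cap[-1,1]$ has only
finitely many accumulation points. For $G(z,x)=(z-x)^2$,
\[
 \Lambda\cap(-1,1)=\varnothing.
\]
\end{theorem}

Here the symbol need not be built on a finite dimensional space.

One can choose these spaces to be admissible, with $\dim\CL_n=n$. Begin
with the single cell $(0,1/2)$. Suppose that the current interval has
length $L$. If some cell is longer than $e^{-L-1}$, bisect a longest
cell. Otherwise attach a new cell of length $e^{-L-1}$, using the two
ends in turn. Each step raises the dimension by one and produces a step
space. Cells are attached infinitely often, so $L\to\infty$. Their
lengths decrease, so both end points go to infinity. Thus the $\CL_n$
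are the successive spans of one orthonormal basis.

An affine change of variable moves $[-1,1]$ inside any given $J$. This
yields the assertion in the title.

\begin{corollary}\label{c5}
For every pollution-free symbol there are an operator $M$ and an
orthonormal basis $\{\phi_j\}$ such that $\spec M$ is an interval of
positive length, while $\Lambda\cap\R$ is at most countable for
$\CL_n=\spa\{\phi_1,\ldots,\phi_n\}$.
\end{corollary}

\section{Positivity, and the proof of Theorems~\ref{t1} and \ref{t2}}

Following \cite{bou2}, we measure the distance to singularity by
\[
 \sigma[A]:=\inf_{u\neq0}\|Au\|/\|u\|.
\]
The constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ never depend
on $n$, on $L$, on $z$ in the set under consideration, or on the vectors
involved. We need two classical facts.
\begin{itemize}
\item[(R)] The mean of an integrable $\R^d$-valued function on a
probability space is a convex combination of at most $d+1$ of its
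values, which may be taken on any prescribed set of full measure. This
is Richter's theorem; see \cite{bate}.
\item[(\L)] Let $f,g$ be real analytic near a compact semialgebraic set
$Z$. If every zero of $f$ in $Z$ is a zero of $g$, then
$|f|\geq c|g|^N$ on $Z$ for some $c,N>0$. This is \L ojasiewicz's
inequality \cite[Theorem~6.4]{bimi}.
\end{itemize}

The next lemma gives a lower bound even when $\lambda\in\spec M$,
provided that the spectral measure of the vector is not too
concentrated at $\lambda$. For $u\in\CH^k$ let $\mu_u$ be the measure
$\mu_u(\Omega):=\|1_\Omega(M)u\|^2$.

\begin{lemma}\label{loj}
Let $G$ satisfy condition b) of Theorem~\ref{t1}, and let $X\subset J$ be
compact. There are $c,N>0$ with the following property. If
$\spec M\subseteq X$, $\lambda\in X$, $\CL$ is a closed subspace, $R\geq1$,
and $u\in\CL^k$ is a unit vector with
\[
 \int|x-\lambda|^{-1/2}\ud\mu_u(x)\leq R,
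\]
then $\|P_\CL(\lambda)u\|\geq cR^{-N}$.
\end{lemma}

\begin{proof}
We may enlarge $X$ to a finite union of closed intervals. The matrix
measure $\Omega\mapsto(\langle1_\Omega(M)u_i,u_j\rangle)_{i,j}$ has a
density $\varrho(x)\geq0$ with respect to $\mu_u$, and $\tr\varrho(x)=1$. Put
\[
 \Theta:=\int G(\lambda,x)\varrho(x)\ud\mu_u(x).
\]
Since $u_j\in\CL$, we have
$\Theta_{ij}=\langle(P_\CL(\lambda)u)_i,u_j\rangle$. So the
Hilbert--Schmidt norm satisfies $\|\Theta\|_2\leq\|P_\CL(\lambda)u\|$.

Apply (R) to $x\mapsto(G(\lambda,x)\varrho(x),|x-\lambda|^{-1/2})$, and write
each of the resulting values of $\varrho$ as a sum of $k$ matrices
$vv^*$. With $p:=k(2k^2+2)$, we obtain $x_j\in X\setminus\{\lambda\}$ and
$v_j\in\C^k$, $1\leq j\leq p$, such that
\[
 \Theta=\sum_jG(\lambda,x_j)v_jv_j^*,\qquad\sum_j|v_j|^2=1,\qquad
 \sum_j\frac{|v_j|^2}{|x_j-\lambda|^{1/2}}\leq R.
\]
Let $Z$ be the set of all
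$(y,\lambda,(x_j),(v_j))\in[0,1]\times X\times X^p\times(\C^k)^p$ with
\[
 \sum_j|v_j|^2=1,\qquad y^4|v_j|^8\leq(x_j-\lambda)^2\quad(1\leq j\leq p).
\]
It is compact and semialgebraic, and it contains the point just found,
with $y=1/R$. The function $f:=\|\sum_jG(\lambda,x_j)v_jv_j^*\|_2^2$ is real
analytic near $Z$.

At a point of $Z$ with $y>0$, the set $\Sigma=\{x_j:v_j\neq0\}$ does not
contain $\lambda$. With $C$ as in b),
\[
 \Re\tr\Big(C\sum_jG(\lambda,x_j)v_jv_j^*\Big)
 =\sum_j\Re\langle CG(\lambda,x_j)v_j,v_j\rangle>0,
\]
so $f\neq0$ there. By (\L), $f\geq c^2y^{2N}$ on $Z$ for some $c,N>0$.
This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
Condition b) says that $G(\lambda,\cdot)$ is sectorial on $\Sigma$, in the
sense used for block Toeplitz operators \cite{bosi}. Separation
arguments related to the one below appear in the theory of linear
pencils, see \cite{kpv,hkmv}.

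Assume a), and let $\lambda$ and $\Sigma\neq\varnothing$ be as in b). The
convex hull of
\[
 \{G(\lambda,x)vv^*:x\in\Sigma,\ |v|=1\}\subset\C^{k\times k}
\]
is compact. Suppose that it contains $0$. Then
$\sum_{j=1}^pG(\lambda,x_j)v_jv_j^*=0$ for some $x_j\in\Sigma$ and
$v_j\neq0$. Let $M^\circ=\mathrm{diag}(x_1,\ldots,x_p)$. Let $u_i\in\C^p$ be
the vector of the $i$-th coordinates of $v_1,\ldots,v_p$, and put
$u=(u_1,\ldots,u_k)\neq0$ and $\CL^\circ=\spa\{u_1,\ldots,u_k\}$. Then
\[
 \langle(G(\lambda,M^\circ)u)_i,u_l\rangle
 =\Big(\sum_jG(\lambda,x_j)v_jv_j^*\Big)_{il}=0
\]
for all $i,l$, so $P_{\CL^\circ}(\lambda)u=0$. Now take
$M=M^\circ\oplus M^\circ\oplus\cdots$ and
$\CL_n=(\C^p)^n\oplus\CL^\circ\oplus0\oplus\cdots$. This sequence is
admissible, and $\lambda\in\spec P_n$ for all $n$, although
$\lambda\notin\spec M$. This contradicts a).

Hence some real linear functional $A\mapsto\Re\tr(CA)$ is positive on
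the convex hull. This means that $\Re[CG(\lambda,x)]>0$ on $\Sigma$, which
also forces $C$ to be invertible. So b) holds.

Assume b). Choose $r>0$ with $X+i[-r,r]\subset U$. Let $z$ be as in c), let
$\lambda=\Re z$, and let $u$ be a unit vector with $P_\CL(z)u=0$. Then
$\|P_\CL(\lambda)u\|\lesssim|\Im z|$, with a constant depending only on $G$,
$X$ and $r$. If $d:=\dist(\lambda,\spec M)>0$, Lemma~\ref{loj} applies with
$R=\max\{1,d^{-1/2}\}$. Since $d$ is at most the diameter of $X$, we get
$d^{N/2}\lesssim|\Im z|$. This is c).

Finally, c) implies a). Given $\zeta\in\Lambda\cap\R$, it is enough to take
for $X$ a compact neighbourhood of $\{\zeta\}\cup\spec M$ in $J$. \qed

\subsection{Proof of Theorem~\ref{t2}}
As in \cite{bou2}, we remove the eigenvalue by a finite rank
perturbation. Apply b) with $\Sigma=\spec M\setminus\{\lambda\}$ and replace
$G$ by $CG$. For some $\gamma,r>0$, the operator
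\[
 A(z):=G(z,M)(I-\Pi_\CE)+\Pi_\CE
\]
satisfies $\Re A(z)\geq\gamma$ for $|z-\lambda|\leq r$. We may assume that
$\lambda$ is the only zero of $\det G(\cdot,\lambda)$ in this disc. Put
$A_n:=\Pi_nA|\CL_n^k$ and $X_n:=\Pi_\CE A_n^{-1}\Pi_n|\CE^k$. Since
$G(z,M)=A(z)+(G(z,\lambda)-I)\Pi_\CE$,
\[
 \det P_n(z)=\det A_n(z)\,\det\big[I+(G(z,\lambda)-I)X_n(z)\big].
\]

Let $\psi,\psi'\in\CE^k$ be unit vectors and let $e:=A_n^{-1}\Pi_n\psi-\psi$.
Then $\Pi_nAe=0$, because $A\psi=\psi$. Hence
$\gamma\|e\|^2\leq|\langle Ae,(I-\Pi_n)\psi\rangle|$, and so
$\|e\|\lesssim\delta(n)$. As $A^*\psi'=\psi'$,
\[
 |\langle e,\psi'\rangle|=|\langle Ae,(I-\Pi_n)\psi'\rangle|
 \lesssim\delta(n)^2.
\]
Thus $X_n=I+O(\delta(n)^2)$. The zeros of $\det P_n$ in the disc are
therefore those of $\det[G(z,\lambda)\otimes I_\CE+O(\delta(n)^2)]$. By
Rouch\'e's theorem there are $m\dim\CE$ of them for large $n$. At each of
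them,
\[
 |z-\lambda|^m\lesssim|\det G(z,\lambda)|\lesssim\sigma[G(z,\lambda)]
 \lesssim\delta(n)^2 .
\]
This completes the proof. \qed

\section{A Wiener--Hopf model}

In this section $G$ is a pollution-free symbol with $[-1,1]\subset U$,
and $a>0$ and $K\geq0$ are fixed. Let $\nu$ be the measure
$\frac12\mathrm{d}x$ on $[-1,1]$. For $L\geq1$, let $\chi$ be the indicator
function of $(0,L)$, let $\chi^\perp=1-\chi$, and let
\[
 \omega(t):=\big(e^{-2at}+e^{-2a(L-t)}\big)^{1/2},\qquad0<t<L.
\]
We regard $L^2(0,L)$ as a subspace of $L^2(\R)$. The model is the
operator on $L^2(0,L)^k$ given by
\begin{equation}\label{model}
 T_L(z):=\chi\,G(z,\tanh D)\chi+\omega^2\Gamma(z),\qquad
 \Gamma(z):=K\int G(z,x)\ud\nu(x).
\end{equation}
Theorem~\ref{t4} needs only $K=0$. The extra term will allow us to treat
operators with singular spectrum in Theorem~\ref{t3}.

We put $\hat u(\xi)=\int e^{-i\xi t}u(t)\ud t$ and $\tau_yu(t)=u(t-y)$. Note that
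\begin{equation}\label{sup}
 |\hat u(\xi)|^2\leq L\|u\|^2\qquad\text{for }u\in L^2(0,L)^k,\ \xi\in\R.
\end{equation}
If $f$ is bounded on the line $\Im\xi=s$ and $u\in C_c^\infty$, then
\begin{equation}\label{shift}
 \big(e^{-st}f(D+is)e^{st}u\big)(t)=\frac1{2\pi}\int_{\Im\xi=s}
 e^{i\xi t}f(\xi)\hat u(\xi)\ud\xi .
\end{equation}
By Cauchy's theorem, this expression does not change when the line
moves across a strip in which $f$ is bounded and holomorphic. Identities
obtained in this way extend by continuity to compactly supported
$u\in L^2$. This use of exponential weights is classical, see
\cite{scsp,coth}.

\subsection{Real values of the parameter}

\begin{lemma}\label{real}
For each $\lambda\in(-1,1)$ there is $N>0$ such that
$\sigma[T_L(\lambda)]\gtrsim L^{-N}$.
\end{lemma}

\begin{proof}
On $L^2(\R)\oplus L^2(\nu;L^2(0,L))$ let $M=\tanh D\oplus x$. For
$u\in L^2(0,L)$ put $Vu=(u,K^{1/2}\omega u)$, the second component being
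constant in $x$. Then $T_L(\lambda)=V^*G(\lambda,M)V$ and $V^*V\geq I$. So
$\CL:=\ran V$ is closed, and
$\|T_L(\lambda)u\|\geq\|P_\CL(\lambda)Vu\|$ for $u\in L^2(0,L)^k$.

The function $|\tanh\xi-\lambda|^{-1/2}$ is the sum of a bounded function
and an integrable one. By \eqref{sup},
\[
 \int|x-\lambda|^{-1/2}\ud\mu_{Vu}\lesssim L\|u\|^2\leq L\|Vu\|^2 .
\]
Now apply Lemma~\ref{loj} to $Vu/\|Vu\|$.
\end{proof}

\subsection{Complex values of the parameter}
Let $\Delta:=\det G$. By \eqref{offdiag} there is a least integer
$m_0\geq0$ such that the analytic function
$\lambda\mapsto(\partial_x^{m_0}\Delta)(\lambda,\lambda)$ does not vanish
identically on $[-1,1]$. Let $Z_G$ be the finite set of its zeros in
$[-1,1]$.

\begin{proposition}\label{key}
Let $\lambda\in(-1,1)\setminus Z_G$ and $\varepsilon>0$. There is $r>0$ such
that, for each $r'\in(0,r)$ and all sufficiently large $L$,
\[
 \sigma[T_L(z)]\geq e^{-\varepsilon L}\qquad\text{whenever}\quad
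 r'\leq|z-\lambda|\leq r .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: moving the zero of the symbol to the origin.}
By the definition of $m_0$ and by \eqref{offdiag}, the function
$\Delta(z,x)/(x-z)^{m_0}$ is holomorphic and has no zeros near
$\{\lambda\}\times[-1,1]$. For $z$ near $\lambda$ put
\[
 \kappa=\kappa(z):=\mathrm{artanh}\,z,\qquad
 b(z,\xi):=G(z,\tanh(\xi+\kappa)).
\]
The function $\tanh$ maps thin strips around $\R$ into small
neighbourhoods of $[-1,1]$, and
\begin{equation}\label{tanh}
 \tanh(\xi+\kappa)-z=\frac{\sinh\xi}{\cosh\kappa\,\cosh(\xi+\kappa)} .
\end{equation}
Hence there are $\beta\in(0,a/2]$ and a disc centred at $\lambda$ such that,
for $z$ in the disc and $|\Im\xi|<2\beta$, the following hold: $b$ is
bounded and holomorphic, $\xi^{m_0}b^{-1}$ is holomorphic, and $b^{-1}$ is
bounded outside any neighbourhood of $\xi=0$. Put
\[
 \eta:=\tfrac14\min\{\beta,\varepsilon\},
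\]
and shrink the disc so that $|\Im\kappa(z)|\leq\eta$ on it.

Let $B_s:=b(z,D+is)$. For each $s$ with $0<|s|\leq\beta$, the operators
$B_s$ and $B_s^{-1}$ on $L^2(\R)^k$ are bounded holomorphic functions of
$z$. By \eqref{shift}, the operator $e^{-st}B_s^{-1}e^{st}$ on compactly
supported functions depends only on the sign of $s$. Call it $R_+$ or
$R_-$ accordingly. By the residue theorem,
\begin{equation}\label{res}
 (R_+-R_-)u(t)=\int q(z,t-t')u(t')\ud t',
\end{equation}
where $q(z,t):=-i\,\mathrm{Res}_{\xi=0}\,e^{i\xi t}b(z,\xi)^{-1}$. The pole is
at the origin for every $z$. Therefore $q$ is a polynomial in $t$ of
degree less than $m_0$, with coefficients holomorphic in $z$.

Write $B:=B_\eta$ and
\[
 T':=\chi B\chi+\omega^2\Gamma
 =e^{(\eta-i\kappa)t}\,T_L(z)\,e^{-(\eta-i\kappa)t}.
\]
This similarity on $L^2(0,L)^k$ has condition number at most $e^{2\eta L}$.

\medskip

\emph{Step 2: passing to the two ends of the interval.}
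We use a variant of the identity which relates a compression of an
operator to the complementary compression of its inverse, cf.\
\cite{bosi}. Let $w(t):=\min\{1,e^{-at}\}$. On
$L^2(\R)^k\oplus L^2(\R)^k$ define
\begin{gather*}
 Y(\psi_1,\psi_2):=w(t)\psi_1+w(L-t)\psi_2,\qquad
 Q:=1_{t>0}\oplus1_{t<L},\qquad Q^\perp:=I-Q,\\
 \CA:=(\Gamma Q+Q^\perp)Y^*B^{-1}Y+Q .
\end{gather*}
The operator $Y$ maps $\ran Q^\perp$ isometrically onto $\ran\chi^\perp$, and
\[
 YQ^\perp Y^*=\chi^\perp,\qquad Q^\perp Y^*\chi=0,\qquad
 \chi YQY^*=YY^*\chi=\omega^2\chi .
\]
All these operators are bounded uniformly in $L$ and $z$. We claim that
\begin{equation}\label{equiv}
 \sigma[\CA]\lesssim\sigma[T']\lesssim\sigma[\CA].
\end{equation}

Given $u=\chi u$, put $\psi:=Q^\perp Y^*Bu-\Gamma Y^*u$. Then $Y\psi=Bu-T'u$, so
\[
 u=B^{-1}(Y\psi+T'u),\qquad
 \CA\psi=-(\Gamma Q+Q^\perp)Y^*B^{-1}T'u .
\]
Hence $\sigma[\CA]\,\|u\|\lesssim\|T'u\|$, which is the first inequality.

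Conversely, given $\psi$, put $\phi:=\CA\psi$ and $u:=B^{-1}Y\psi$. Then
\[
 Q^\perp Y^*u=Q^\perp\phi,\qquad Q\psi=Q\phi-\Gamma QY^*u .
\]
The first identity gives $\|\chi^\perp u\|\leq\|\phi\|$. The second gives
$\chi Bu=\chi YQ\psi=\chi YQ\phi-\omega^2\Gamma\chi u$, that is,
\[
 T'\chi u=\chi YQ\phi-\chi B\chi^\perp u .
\]
Hence $\sigma[T']\,\|u\|\lesssim\|\phi\|$. Moreover
$\|Q\psi\|\lesssim\|\phi\|+\|u\|$ and $\|Q^\perp\psi\|=\|Bu-YQ\psi\|$. So
$\sigma[T']\,\|\psi\|\lesssim\|\phi\|$, and \eqref{equiv} is proved.

\medskip

\emph{Step 3: the dependence on $L$.}
Translate the second component by $L$, and write $\check w(t):=w(-t)$.
Then $Q$ becomes $1_{t>0}\oplus1_{t<0}$, and $Y^*B^{-1}Y$ becomes
\[
 \begin{pmatrix}wB^{-1}w&wB^{-1}\tau_L\check w\\
 \check w\,\tau_{-L}B^{-1}w&\check wB^{-1}\check w\end{pmatrix}.
\]
Only the off-diagonal entries now depend on $L$. Recall that
$B^{-1}=e^{\eta t}R_+e^{-\eta t}$. From $R_+=e^{-\beta t}B_\beta^{-1}e^{\beta t}$
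we get
\[
 e^{-\eta L}\,\check w\,\tau_{-L}B^{-1}w=e^{-\beta L}\,
 \big[\check we^{-(\beta-\eta)t}\big]\,\tau_{-L}B_\beta^{-1}\,
 \big[e^{(\beta-\eta)t}w\big].
\]
From \eqref{res} and $R_-=e^{\beta t}B_{-\beta}^{-1}e^{-\beta t}$ we get
\[
 e^{\eta L}\,wB^{-1}\tau_L\check w=F_0(z,L)+e^{-\beta L}\,
 \big[we^{(\beta+\eta)t}\big]\,B_{-\beta}^{-1}\tau_L\,
 \big[e^{-(\beta+\eta)t}\check w\big],
\]
where $F_0(z,L)$ is the integral operator with kernel
\[
 w(t)e^{\eta t}\;q(z,t-t'-L)\;e^{-\eta t'}\check w(t').
\]
The four functions in square brackets are bounded by $1$, because
$0<\beta\pm\eta\leq a$. The functions $we^{\eta t}$ and $e^{-\eta t}\check w$
decay exponentially in both directions.

Conjugate by $e^{\eta L}I\oplus I$, which commutes with $Q$ and $\Gamma$. We
find that $\CA$ is similar, with condition number $e^{\eta L}$, to
\[
 \CB(z,L)+O(e^{-\beta L}),\qquad\text{where}\quad\CB(z,L)=\CB_0(z)+F(z,L).
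\]
Here $\CB_0$ is holomorphic and independent of $L$, and $F$ is a
polynomial in $L$ whose coefficients are holomorphic in $z$. Moreover
$F=F\Pi^\circ$, where $\Pi^\circ$ is the orthogonal projection onto the
fixed finite dimensional space
\[
 \spa\{(0,\,t^je^{-\eta t}\check w(t)v):0\leq j<m_0,\ v\in\C^k\}.
\]
Combining this with Step~1 and \eqref{equiv}, we obtain constants
$c_1,c_2>0$ such that
\begin{align}
 \sigma[\CB(z,L)]&\geq c_1e^{-3\eta L}\sigma[T_L(z)]-c_2e^{-\beta L},
 \label{one}\\
 \sigma[T_L(z)]&\geq c_1e^{-3\eta L}
 \big(\sigma[\CB(z,L)]-c_2e^{-\beta L}\big).\label{two}
\end{align}

\medskip

\emph{Step 4: a determinant which is polynomial in $L$.}
Since $3\eta<\beta$, Lemma~\ref{real} and \eqref{one} provide one length
$L_*$ with $\sigma[\CB(\lambda,L_*)]>0$. Let $E_0$ be a bounded left inverse
of $\CB(\lambda,L_*)$. On a smaller disc,
$E(z):=(E_0\CB(z,L_*))^{-1}E_0$ is a bounded holomorphic left inverse of
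$\CB(z,L_*)$. Then
\[
 E(z)\CB(z,L)=I+H(z,L),\qquad H(z,L):=E(z)\big(F(z,L)-F(z,L_*)\big),
\]
and $H=H\Pi^\circ$. Define
\[
 p(z,L):=\det\big(I+\Pi^\circ H(z,L)|\ran\Pi^\circ\big),
\]
with $p=1$ if $m_0=0$. This is a polynomial in $L$ with holomorphic
coefficients. It is not the zero polynomial, since $p(z,L_*)=1$. Let
$p_d(z)$ be its highest coefficient which does not vanish identically.
Choose $r>0$, less than the radius of the disc, so that $p_d(z)\neq0$ for
$0<|z-\lambda|\leq r$.

On the annulus $r'\leq|z-\lambda|\leq r$ we then have $|p(z,L)|\gtrsim1$ for
large $L$. The operator $I+H$ is block triangular with respect to
$\Pi^\circ$, and its second diagonal block is the identity. By Cramer's
rule, $\|(I+H)^{-1}\|\lesssim L^{N'}$ for some $N'$. Therefore
$\sigma[\CB(z,L)]\gtrsim L^{-N'}$. Since $3\eta<\varepsilon$, the assertion
follows from \eqref{two}.
\end{proof}

\subsection{Discretization}
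For a step space $\CK$ on $(0,L)$, with orthogonal projection $\Pi_\CK$,
let $T_\CK(z):=\Pi_\CK T_L(z)|\CK^k$. The next proof combines the duality
argument of Schatz \cite{sch} with an interpolation argument of the type
due to \v Sne\u\i berg \cite{sne}.

\begin{lemma}\label{fem}
Let $\lambda\in(-1,1)$. There are $\varepsilon,r>0$ such that, for all
sufficiently large $L$, all step spaces $\CK$ on $(0,L)$ and all
$|z-\lambda|\leq r$,
\[
 \sigma[T_L(z)]\geq e^{-\varepsilon L}\qquad\text{implies}\qquad
 \sigma[T_\CK(z)]\geq e^{-L/2}.
\]
\end{lemma}

\begin{proof}
By (R), $\int G(\lambda,x)\ud\nu$ is a convex combination of finitely many
matrices $G(\lambda,x_j)$ with $x_j\neq\lambda$. Take $C$ as in
Theorem~\ref{t1}b), for the set formed by these $x_j$ and $\pm1$. There are
$r,\gamma_1>0$ and $\gamma\in(0,1]$ such that
\[
 \Re[C\Gamma(z)]\geq0,\qquad
 \Re[CG(z,\tanh\xi)]+\frac{\gamma_1}{1+\xi^2}\geq\gamma
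\]
for $|z-\lambda|\leq r$ and $\xi\in\R$. Put
\[
 T:=CT_L(z),\qquad S:=\gamma_1\chi(1+D^2)^{-1}\chi,\qquad
 A:=T\chi+S+\chi^\perp .
\]
The operator $A$ acts on $L^2(\R)^k$, commutes with $\chi$, and satisfies
$\Re A\geq\gamma$.

Multiplication by the indicator function of a half-line is bounded on
the Sobolev space $H^s(\R)$ for $|s|<1/2$, see \cite{stri}. By
superposition, the same holds for a compactly supported function of
bounded variation, with norm controlled by the variation. This applies
to $\chi$ and $\omega^2\chi$. So $A^*$ is bounded on $H^s(\R)^k$ for
$|s|\leq1/4$, uniformly in $s$, $L$ and $z$. The holomorphic family
\[
 \Phi(\zeta):=(1+D^2)^{\zeta/2}A^*(1+D^2)^{-\zeta/2},\qquad|\Re\zeta|<1/4,
\]
is therefore uniformly bounded on $L^2$. By Cauchy's estimate there is
$s\in(0,1/4)$, independent of $L$ and $z$, with
$\|\Phi(s)-\Phi(0)\|\leq\gamma/2$. Hence $\|\Phi(s)^{-1}\|\leq2/\gamma$. It
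follows that $(A^*)^{-1}S$ is uniformly bounded from $L^2$ to $H^s$.

Poincar\'e's inequality on the cells, followed by interpolation between
$L^2$ and $H^1$, gives $\|(\chi-\Pi_\CK)v\|\lesssim e^{-sL}\|v\|_{H^s}$.
Taking adjoints, we conclude that
\begin{equation}\label{dual}
 \|SA^{-1}(\chi-\Pi_\CK)\|\lesssim e^{-sL}.
\end{equation}

Put $\varepsilon:=s/2$, and suppose that
$\sigma[T_L(z)]\geq e^{-\varepsilon L}$. Given $u\in\CK^k$, let
\[
 f:=\Pi_\CK Tu=CT_\CK(z)u,\qquad v:=A^{-1}(\chi-\Pi_\CK)Tu .
\]
Then $\|Sv\|\lesssim e^{-sL}\|u\|$ by \eqref{dual}. Also $v=\chi v$ and
$T(u-v)=f+Sv$. Therefore
\[
 \|Su\|\leq\gamma_1\|u-v\|+\|Sv\|\lesssim e^{sL/2}\|f\|+e^{-sL/2}\|u\|.
\]
On the other hand,
$\gamma\|u\|^2\leq\Re\langle Au,u\rangle=\Re\langle f+Su,u\rangle$, so
$\gamma\|u\|\leq\|f\|+\|Su\|$. For large $L$ these two estimates give
$\|u\|\lesssim e^{sL/2}\|f\|$. As $s<1$, the lemma follows.
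\end{proof}

Proposition~\ref{key} and Lemma~\ref{fem} together give the statement
that we shall use.

\begin{corollary}\label{ann}
Let $\lambda\in(-1,1)\setminus Z_G$. There is $r>0$ such that, for each
$r'\in(0,r)$, all sufficiently large $L$ and all step spaces $\CK$ on
$(0,L)$,
\[
 \sigma[T_\CK(z)]\geq e^{-L/2}\qquad\text{whenever}\quad
 r'\leq|z-\lambda|\leq r .
\]
\end{corollary}

\section{Proof of Theorems~\ref{t3} and \ref{t4}}

\subsection{Proof of Theorem~\ref{t4}}
Take $K=0$ and $a=1$. After a translation, $P_n(z)$ is one of the
operators $T_\CK(z)$, with $L\to\infty$ as $n\to\infty$. By
Corollary~\ref{ann}, each $\lambda\in(-1,1)\setminus Z_G$ is the centre of a
punctured disc disjoint from $\Lambda$. So $\Lambda\cap[-1,1]$ can
accumulate only in $Z_G\cup\{\pm1\}$.

Now let $G=(z-x)^2$ and $\lambda\in(-1,1)$. Define $\kappa$ and $b$ as in
Step~1 above, and let $z$ be so close to $\lambda$ that
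$|\Im\kappa|\leq\pi/8$. For real $\xi$ we have
$|\arg\cosh(\xi+\kappa)|\leq|\Im\kappa|$. By \eqref{tanh},
\[
 \Re\big[\cosh^2\!\kappa\;b(z,\xi)\big]
 =\Re\frac{\sinh^2\xi}{\cosh^2(\xi+\kappa)}\gtrsim\min\{1,\xi^2\}.
\]
By \eqref{sup}, the interval $|\xi|\leq1/L$ carries at most the fraction
$1/\pi$ of $\int|\hat u|^2$. Hence $\sigma[\chi b(z,D)\chi]\gtrsim L^{-2}$ on
$L^2(0,L)$. Undoing the similarity by $e^{-i\kappa t}$, we get
\[
 \sigma[T_L(z)]\gtrsim L^{-2}e^{-|\Im\kappa(z)|L}.
\]
So, for large $L$, the hypothesis of Lemma~\ref{fem} holds on a fixed disc
around $\lambda$, centre included. Thus $\lambda\notin\Lambda$. \qed

\subsection{Proof of Theorem~\ref{t3}}
We first reduce to a single band. Let $\Omega_1,\Omega_2,\ldots$ be the
components of the interior of $\spec M$. Let
$\CH_l:=\ran1_{\Omega_l}(M)$, and let $\CH_0$ be the orthogonal complement
of their sum. For $l\geq1$ the operator $M|\CH_l$ has spectrum
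$\overline{\Omega_l}$, and the end points are not eigenvalues. Suppose that
the theorem holds for each of these operators, with trial spaces
$\CL_{l,n}$. Take any admissible sequence $\CL_{0,n}$ in $\CH_0$ and put
$\CL_n:=\bigoplus_{l\leq n}\CL_{l,n}$. For $n\geq l$, $P_n$ is the direct sum
of the pencils of $M|\CH_l$ and of $M|\CH_l^\perp$. The second operator has
no spectrum in $\Omega_l$. Since $G$ is pollution-free, it contributes
nothing to $\Lambda\cap\Omega_l$.

After an affine change of variable we may therefore assume that
\[
 \spec M=[-1,1]\quad\text{and}\quad\pm1\text{ are not eigenvalues of }M.
\]
Enlarging $\CS$ and regarding its members as functions on $[-1,1]$, we may
also assume that it has a basis $g_0=1,g_1,\ldots,g_d$ of real functions,
orthonormal in $L^2(\nu)$. Fix $a>0$ such that all $g_j\circ\tanh$ are
bounded and holomorphic for $|\Im\xi|<2a$.

The operator $M$ may have pure point spectrum, whereas $\tanh D$ has no
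eigenvectors. To overcome this, we realize the model \eqref{model} by
other operators, which do have an eigenvector close to the trial space.
Put $e_\theta(t):=L^{-1/2}e^{i\theta t}$ on $(0,L)$.

\begin{lemma}\label{ring}
There is $K\geq0$, depending only on $\CS$ and $a$, with the following
property. For all $L\geq1$ and $\theta\in\R$ there are a self-adjoint
operator $M_\theta$ with spectrum $[-1,1]$ on a separable space
$\CH_\theta$, a unit vector $\psi_\theta$ with
$M_\theta\psi_\theta=(\tanh\theta)\psi_\theta$, and a bounded map
$V_\theta:L^2(0,L)\to\CH_\theta$, such that
\begin{gather}
 V_\theta^*g(M_\theta)V_\theta=\chi\,g(\tanh D)\chi+K\omega^2\!\int g\ud\nu
 \qquad(g\in\CS),\label{dil}\\
 \|V_\theta e_\theta-\psi_\theta\|^2\leq K/(aL).\label{near}
\end{gather}
\end{lemma}

\begin{proof}
Let $D_\theta$ be $-i\,\mathrm{d}/\mathrm{d}t$ on $(0,L)$, with the boundary
condition $u(L)=e^{i\theta L}u(0)$. Let $g\in\CS$ and $f=g\circ\tanh$. For
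$u\in C_c^\infty(0,L)$, Poisson summation gives
\[
 f(D_\theta)u=\sum_{l\in\Z}e^{i\theta lL}\,\chi\,\tau_{lL}f(D)u .
\]
For $l\geq1$, \eqref{shift} shows that
$\omega^{-1}\chi\,\tau_{lL}f(D)\chi\,\omega^{-1}$ equals
\[
 e^{-a(l-1)L}\,\big[\chi\omega^{-1}e^{-a(L-t)}\big]\,\tau_{lL}f(D-ia)\,
 \big[e^{-at}\omega^{-1}\chi\big].
\]
Both functions in square brackets are bounded by $1$. The terms with
$l\leq-1$ are estimated in the same way, using $f(D+ia)$. Hence
\[
 R(g):=\omega^{-1}\big(\chi\,g(\tanh D)\chi-g(\tanh D_\theta)\big)\omega^{-1}
\]
is bounded uniformly in $L\geq1$ and $\theta$. The operators $R(g_j)$ are
self-adjoint, and $R(g_0)=0$. We can therefore fix $K$, independent of $L$
and $\theta$, such that
\[
 \rho(x):=KI+\sum_{j=1}^dg_j(x)R(g_j)\geq0\qquad\text{for }x\in[-1,1].
\]
By orthonormality, $\int g\rho\ud\nu=K\int g\ud\nu+R(g)$ for $g\in\CS$. Define
\begin{gather*}
 \CH_\theta:=L^2(0,L)\oplus L^2(\nu;L^2(0,L)),\qquad
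 M_\theta:=\tanh D_\theta\oplus x,\\
 V_\theta u:=\big(u,\ \rho(\cdot)^{1/2}\omega u\big),\qquad
 \psi_\theta:=(e_\theta,0).
\end{gather*}
Then $V_\theta^*g(M_\theta)V_\theta=g(\tanh D_\theta)+\omega(\int g\rho\ud\nu)\omega$,
which is \eqref{dil}. Finally,
$\|V_\theta e_\theta-\psi_\theta\|^2=K\|\omega e_\theta\|^2\leq K/(aL)$.
\end{proof}

From now on the model is taken with these values of $a$ and $K$. By
\eqref{dil},
\begin{equation}\label{real2}
 I\leq V_\theta^*V_\theta\leq(1+2K)I,\qquad
 V_\theta^*G(z,M_\theta)V_\theta=T_L(z)
\end{equation}
for every $\theta$ and every symbol built on $\CS$. For each $L$, fix a step
space $\CK(L)$ on $(0,L)$.

\begin{lemma}\label{trans}
Let $\CF\subset\CH$ be finite dimensional and let $\delta>0$. For all
sufficiently large $L$ there are a self-adjoint operator $M'$ on $\CH$
with spectrum $[-1,1]$, and a finite dimensional subspace $\CL'$ with
orthogonal projection $\Pi'$, such that
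\begin{itemize}
\item[i)] $\|M'-M\|\leq e^{-L}$;
\item[ii)] $\|f-\Pi'f\|\leq\delta\|f\|$ for $f\in\CF$;
\item[iii)] for every symbol built on $\CS$ and every $z\in U$,
\[
 \sigma\big[\Pi'G(z,M')|(\CL')^k\big]\geq(1+2K)^{-1}\sigma[T_{\CK(L)}(z)].
\]
\end{itemize}
\end{lemma}

\begin{proof}
As $\pm1$ are not eigenvalues, there is $\theta_0>0$ such that the interval
$X:=[-\tanh\theta_0,\tanh\theta_0]$ satisfies
$\|f-1_X(M)f\|\leq\frac\delta2\|f\|$ for $f\in\CF$. Given $L$, split $[-1,1]$
into finitely many disjoint intervals of positive length at most
$e^{-L}$, in such a way that $X$ is a union of some of them. Let $\varphi$
send each of these intervals to its midpoint. If a self-adjoint operator
$A$ has spectrum $[-1,1]$, then $\|\varphi(A)-A\|\leq e^{-L}/2$, and the
spectrum of $\varphi(A)$ consists of the midpoints, each with infinite
multiplicity.

The space $1_X(M)\CF$ lies in the span of finitely many orthonormal
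eigenvectors $f_1,\ldots,f_q$ of $\varphi(M)$, $q\geq1$, with eigenvalues
$\tanh\theta_l$, $|\theta_l|\leq\theta_0$. Let
$\widehat M:=\bigoplus_{l=1}^qM_{\theta_l}$. The vector $\psi_{\theta_l}$,
placed in the $l$-th summand, is an eigenvector of $\varphi(\widehat M)$
with the same eigenvalue as $f_l$. So there is a unitary operator $W$ with
\[
 W\varphi(\widehat M)W^*=\varphi(M),\qquad W\psi_{\theta_l}=f_l .
\]
Then $M':=W\widehat MW^*$ satisfies i). Let
$V:=W\bigoplus_l\big(V_{\theta_l}|\CK(L)\big)$ and $\CL':=\ran V$. By
\eqref{real2}, $\|V\|^2\leq1+2K$, and $V^*G(z,M')V$ is a direct sum of $q$
copies of $T_{\CK(L)}(z)$. This gives iii).

By \eqref{near} and Poincar\'e's inequality,
\[
 \|V_{\theta_l}\Pi_{\CK(L)}e_{\theta_l}-\psi_{\theta_l}\|\leq
 (1+2K)^{1/2}\theta_0e^{-L}+\big(K/(aL)\big)^{1/2}.
\]
For large $L$ this is at most $\delta/2$. The errors for different $l$ lie
in orthogonal summands. Hence $\dist(f,\CL')\leq\frac\delta2\|f\|$ for all
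$f\in\spa\{f_1,\ldots,f_q\}$, however large $q$ is. This proves ii).
\end{proof}

It remains to arrange these subspaces in an increasing sequence. Let
$\{\phi_j\}$ be an orthonormal basis of $\CH$, and put $\CL'_0=\{0\}$ and
$L_0=1$. Given $\CL'_n$ and $L_n$, apply Lemma~\ref{trans} with
\[
 \CF=\CL_n'+\spa\{\phi_1,\ldots,\phi_{n+1}\},\qquad\delta=\tfrac12e^{-L_n},
\]
and a sufficiently large $L=L_{n+1}\geq L_n+1$. This defines $M'_{n+1}$,
$\CL'_{n+1}$ and $\Pi'_{n+1}$. By ii), the limit
\[
 W_nu:=\lim_{j\to\infty}\Pi'_j\Pi'_{j-1}\cdots\Pi'_{n+1}u,\qquad u\in\CL'_n,
\]
exists, and
\[
 \|W_nu-u\|\leq\tfrac12\sum_{j\geq n}e^{-L_j}\|u\|\leq e^{-L_n}\|u\|.
\]
Put $\CL_n:=W_n\CL'_n$. These spaces increase, because
$W_n=W_{n+1}\Pi'_{n+1}|\CL_n'$. Their union is dense, because
$\dist(\phi_j,\CL_n)\to0$ for each $j$. The construction has used only $M$
and $\CS$.

Let $G$ be any pollution-free symbol built on $\CS$. By i), Cauchy's
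formula and the resolvent identity,
$\|G(z,M)-G(z,M_n')\|\lesssim e^{-L_n}$ for $z$ in compact subsets of $U$.
Hence
\[
 W_n^*P_n(z)W_n=\Pi_n'G(z,M_n')|(\CL_n')^k+O(e^{-L_n}).
\]
Let $\lambda\in(-1,1)\setminus Z_G$, and take $r$ from Corollary~\ref{ann}. By
iii), on each annulus $r'\leq|z-\lambda|\leq r$ and for all large $n$,
\[
 \sigma[W_n^*P_n(z)W_n]\geq(1+2K)^{-1}e^{-L_n/2}-O(e^{-L_n})>0 .
\]
Since $W_n:\CL_n'\to\CL_n$ is bijective, $P_n(z)$ is invertible there. So
$\Lambda$ does not meet the punctured disc $0<|z-\lambda|<r$. All
accumulation points of $\Lambda\cap(-1,1)$ therefore lie in the finite set
$Z_G\cup\{\pm1\}$. This completes the proof of Theorem~\ref{t3}. \qed

\section{Beyond bands and analytic symbols}

Theorems~\ref{t3} and \ref{t4} rule out a guarantee of approximation which
is valid for all trial spaces. They are compatible with convergence for
particular operators and well chosen spaces, as observed numerically in
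\cite{lesh,bou1}. They do not apply to procedures which change with $n$,
such as the searches on finer and finer grids in \cite{crh}, or which
first replace the given trial space by another one.

Three questions are left open by our arguments.

First, Theorem~\ref{t3} concerns the interior of the spectrum. We do not
know whether every pollution-free method can be made to miss part of a
Cantor spectrum. The model of Section~5 requires a whole interval.

Second, the definitions of Section~2 make sense when $G$ is merely
continuous in $x$. Corollary~\ref{c5} applies to such a function as soon
as it is analytic near a single real point $(\lambda,\lambda)$, since $U$ may
be taken as small as we like. A continuous symbol with both properties
of the introduction would thus have to be non-analytic at every point of
the real diagonal. We do not know whether one exists.

Third, Section~\ref{ss2} shows that a pollution-free method can detect any
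prescribed finite set along every admissible sequence. We have shown
that it cannot do so for an uncountable subset of a band. Our proof does
not decide whether ``countable'' can be replaced by ``finite'' in each
band.

\begin{thebibliography}{99}

\bibitem{bate} C.~Bayer and J.~Teichmann, The proof of Tchakaloff's
theorem, \emph{Proc. Amer. Math. Soc.} 134 (2006), 3035--3040.

\bibitem{bimi} E.~Bierstone and P.~D.~Milman, Semianalytic and
subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{bosi} A.~B\"ottcher and B.~Silbermann, \emph{Analysis of
Toeplitz Operators}, 2nd ed., Springer, 2006.

\bibitem{bou1} L.~Boulton, Limiting set of second order spectra,
\emph{Math. Comp.} 75 (2006), 1367--1382.

\bibitem{bou2} L.~Boulton, Non-variational approximation of discrete
eigenvalues of self-adjoint operators, \emph{IMA J. Numer. Anal.} 27
(2007), 102--121.

\bibitem{bost} L.~Boulton and M.~Strauss, On the convergence of
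second-order spectra and multiplicity, \emph{Proc. R. Soc. A} 467
(2011), 264--284.

\bibitem{coma} M.~J.~Colbrook and M.~Marletta, No spectral invisibility
for dissipative barrier truncations in any dimension, preprint (2026),
arXiv:2607.22120.

\bibitem{crh} M.~J.~Colbrook, B.~Roman and A.~C.~Hansen, How to compute
spectra with error control, \emph{Phys. Rev. Lett.} 122 (2019), 250201.

\bibitem{coth} J.~M.~Combes and L.~Thomas, Asymptotic behaviour of
eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm.
Math. Phys.} 34 (1973), 251--270.

\bibitem{dav} E.~B.~Davies, Spectral enclosures and complex resonances
for general self-adjoint operators, \emph{LMS J. Comput. Math.} 1
(1998), 42--74.

\bibitem{dapl} E.~B.~Davies and M.~Plum, Spectral pollution, \emph{IMA
J. Numer. Anal.} 24 (2004), 417--438.

\bibitem{hkmv} J.~W.~Helton, I.~Klep, S.~McCullough and
J.~Vol\v{c}i\v{c}, Noncommutative polynomials describing convex sets,
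arXiv:1808.06669.

\bibitem{kpv} I.~Klep, J.~E.~Pascoe and J.~Vol\v{c}i\v{c}, Regular and
positive noncommutative rational functions, arXiv:1605.03188.

\bibitem{lesh} M.~Levitin and E.~Shargorodsky, Spectral pollution and
second order relative spectra for self-adjoint operators, \emph{IMA J.
Numer. Anal.} 24 (2004), 393--416.

\bibitem{sch} A.~H.~Schatz, An observation concerning Ritz--Galerkin
methods with indefinite bilinear forms, \emph{Math. Comp.} 28 (1974),
959--962.

\bibitem{scsp} P.~Schmidt and F.~Spitzer, The Toeplitz matrices of an
arbitrary Laurent polynomial, \emph{Math. Scand.} 8 (1960), 15--38.

\bibitem{sh1} E.~Shargorodsky, Geometry of higher order relative
spectra and projection methods, \emph{J. Operator Theory} 44 (2000),
43--62.

\bibitem{sh2} E.~Shargorodsky, On the limit behaviour of second order
relative spectra of self-adjoint operators, \emph{J. Spectr. Theory} 3
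(2013), 535--552.

\bibitem{sne} I.~Ya.~\v Sne\u\i berg, Spectral properties of linear
operators in interpolation families of Banach spaces, \emph{Mat.
Issled.} 9 (1974), 214--229.

\bibitem{str} M.~Strauss, The second order spectrum and optimal
convergence, arXiv:1309.0533.

\bibitem{stri} R.~S.~Strichartz, Multipliers on fractional Sobolev
spaces, \emph{J. Math. Mech.} 16 (1967), 1031--1060.

\end{thebibliography}

\end{document}
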